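# A THIRD NECESSARY CONDITION FOR MINIMUM PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

In 1934 Lusternik stated the multiplier rule for a functional $f$ on a Banach space subject to an operator equation $g(x)=0$.[1] Six years later Goldstine[2] obtained necessary and sufficient conditions on the second variation, chiefly under the hypothesis that the kernel of $\delta g$ has a closed complement. The mapping theorem of Lusternik and Graves makes that hypothesis superfluous, and the two conditions have since been carried over to far more general constraints.[3] For smooth equations at a regular point, however, the necessary conditions have remained those known for functions of several variables: the multiplier rule holds, and the second variation is non-negative on the tangent space.

For functions of several variables nothing can be added to this list. Any first and second variations which satisfy it belong to some problem having a minimum. A converse of this kind for first variations was proved by Gould and Tolle.[4] The corresponding question for second variations in Banach spaces does not seem to have been examined.

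It is shown here that the list is incomplete. In §2 we prove a third necessary condition, valid at regular points for problems of class $C''$ in every Banach space, which involves only the first and second variations at the point. In $C[0,1]\times L^1[0,1]$, and also in a reflexive space, we exhibit variations which violate it although the second variation is positive on every non-zero tangent vector. No choice of the higher terms of $f$ and $g$ can then produce a minimum.

In §3 we show that no further condition exists when the kernel has a complement, or when the space is of type 2, a space $C(K)$, or an $\mathcal L_1$-space. In §4 the question is decided for two families of spaces, for problems of class $C'''$ or smoother. In an infinite-dimensional $L^p$ the classical list is complete exactly when $p=1$ or $2\le p\le\infty$. In a separable space containing a complemented copy of $\ell_1$ it is complete exactly when the space is an $\mathcal L_1$-space. The last section notes that the classical sufficient condition, in contrast, cannot be weakened in any Banach space.

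The closest earlier work on the geometric side is that of Kalton, Konyagin and Veselý,[5] who determined when a quadratic form is a difference of non-negative forms. Other borrowed ideas are credited where they occur.

**1. The problem and its jet.** Let $X$ and $Y$ be real Banach spaces. Let $f$ and $g$ be defined near the origin of $X$, with values in $\mathbb R$ and $Y$ respectively, and let $f(0)=0$, $g(0)=0$. Both are supposed to be at least of class $C''$, that is, twice continuously Fréchet differentiable. The problem *has a minimum* if $f(x)\ge0$ for all solutions of $g(x)=0$ near the origin. All forms and polynomials are understood to be continuous, and products of spaces carry the maximum norm unless another is named.

The *jet* of the problem consists of the first and second variations of $f$ and $g$ at the origin. We write
$$g(x)=Ax+q(x)+o(\|x\|^2),\qquad M=\ker A,$$
with $A$ linear and $q$ quadratic. Only *regular* jets are considered, those for which $AX=Y$. The classical necessary conditions are as follows.

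I. There is a functional $L\in Y^*$, necessarily unique, such that $F=f+L\circ g$ has zero first variation at the origin.

II. If $F(x)=B(x)+o(\|x\|^2)$ with $B$ quadratic, then $B\ge0$ on $M$.

The symmetric bilinear form belonging to $B$ is written $B(x,x')$. Since $f$ and $F$ agree on the solutions of $g=0$, and each determines the other once $g$ and $L$ are given, we may work with $F$ and speak of the jet $(A,q,B)$.

A jet is *minimizing* in a class of functions if some problem of that class has this jet and has a minimum. Conditions I and II are *exhaustive* in $X$, for that class, if every regular jet on $X$ which satisfies them is minimizing, whatever the space $Y$. This says precisely that every necessary condition expressible by the jet follows from I and II.

If the conditions are exhaustive in $X$, they are so in each complemented subspace. Indeed, one may compose a jet on the subspace with a projection, realize the composite jet on $X$, and restrict the resulting problem to the subspace.

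By a *pair of variations* we mean vectors $\xi,\eta$ such that
$$\|\xi\|\le1,\qquad A\xi=0,\qquad A\eta+q(\xi)=0. \tag{1.1}$$

LEMMA 1.1. *Let a problem of class $C''$ have a minimum, and let $R>0$. Then as $s\to0$ through values of either sign,*
$$F(s\xi)+2s^3B(\xi,\eta)\ge-o(|s|^3), \tag{1.2}$$
*uniformly for all pairs of variations with $\|\eta\|\le R$. For a problem of class $C^4$ the term $o(|s|^3)$ may be replaced by $O(s^4)$.*

The proof rests on the theorem of Lusternik and Graves,[1] according to which the distance from a point $x$ near the origin to the set $g^{-1}(0)$ is at most a constant times $\|g(x)\|$. By (1.1) we have $g(s\xi+s^2\eta)=o(s^2)$. There is therefore a solution $x=s\xi+s^2\eta+o(s^2)$ of $g(x)=0$, and $F(x)\ge0$ for small $s$. At each point $z$ of the segment from $s\xi$ to $x$,
$$F'(z)=2B(z,\cdot)+o(\|z\|)=2sB(\xi,\cdot)+o(|s|).$$
Integration along the segment gives $F(x)=F(s\xi)+2s^3B(\xi,\eta)+o(|s|^3)$. All these estimates are uniform, and (1.2) follows. In the class $C^4$ the errors in $x$ and $F'(z)$ are $O(|s|^3)$ and $O(s^2)$, which gives the last statement.

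**2. The third necessary condition.** The second term in (1.2) is determined by the jet, but ordinarily it is hidden by the unknown remainder in $F(s\xi)$. In some spaces that remainder can be removed by averaging.

A random vector will mean a strongly measurable function on a probability space, and $\mathbf E$ denotes the mean value. A sequence of random vectors $\xi_n$ in the unit ball of $X$ is called *evanescent* if
$$\mathbf E\,\psi(\xi_n)\to\psi(0)$$
for every real function $\psi$ which is of class $C''$, with bounded second derivative, on the ball $\|x\|<2$. This notion refers only to the space $X$. The following is thus a condition on the jet alone.

III. If $(\xi_n,\eta_n)$ are uniformly bounded random pairs of variations and $\xi_n$ is evanescent, then $\mathbf E\,B(\xi_n,\eta_n)\to0$.

THEOREM 2.1. *The jet of every regular problem of class $C''$ which has a minimum satisfies condition* III.

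To see this let $\epsilon>0$. Fix $s>0$ so small that the right member of (1.2) is at least $-\epsilon s^3$ at both $s$ and $-s$, and that $F''$ is bounded on the ball of radius $2s$. The functions $\psi(\xi)=F(\pm s\xi)$ are then allowed in the definition above, so that $\mathbf E\,F(\pm s\xi_n)\to0$. Taking mean values in (1.2) and letting $n\to\infty$, we obtain
$$\limsup_n\,2\,|\mathbf E\,B(\xi_n,\eta_n)|\le\epsilon,$$
as required.

In a Hilbert space the choice $\psi(x)=\|x\|^2$ shows that III holds for every jet. In general it is a real restriction.

THEOREM 2.2. *On the space $C[0,1]\times L^1[0,1]$ there is a regular jet which satisfies* I, *has $B(\xi)>0$ for every $\xi\ne0$ in $M$, and violates* III. *No problem of class $C''$ with this jet has a minimum. The same is true of every problem of class $C''$ with the same first variations and with second variations sufficiently near in norm to the given ones. A jet with all these properties also exists on a separable reflexive space.*

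We begin with a jet for which $B$ vanishes on $M$. Let $K=\{0,1\}^{\mathbb N}$, let $r_j$ be the coordinate functions on $K$, and let $D$ be the countable set of points of $K$ with finitely many non-zero coordinates. For $\lambda\in\ell_1$ put $\varphi_\lambda=\sum\lambda_jr_j$. Since
$$\tfrac12\|\lambda\|_1\le\|\varphi_\lambda\|_\infty\le\|\lambda\|_1,$$
these functions form a closed subspace $N$ of $C(K)$.

Define $Q:\ell_1(D)\to c_0$ by $Qa=\sum_d a(d)\,d$. A finitely supported sequence $y$ with $0\le y_j\le1$ equals $Qa_y$, where $a_y$ is the product probability on $D$ whose coordinates have the means $y_j$. Hence the closure of the image of the ball of radius 2 contains the unit ball of $c_0$, and $Q$ is onto.

On $X=C(K)\times\ell_1(D)\times c_0$ consider the jet of
$$f(\varphi,a,u)=\sum_d a(d)\varphi(d),\qquad g(\varphi,a,u)=(\varphi+N,\ Qa-u^2). \tag{2.1}$$
Here $Y=(C(K)/N)\times c_0$, and $u^2$ is the sequence of squares. The jet is regular, with $L=0$ and $B=f$. On $M$ we have $\varphi=\varphi_\lambda$ and $Qa=0$, so that $B=\langle\lambda,Qa\rangle=0$.

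To define the random variations, fix $n$ and take $n2^n$ disjoint sets $I_i$ of $n$ positive integers each. Let $t_j$, for $j$ in their union, be uniformly distributed on $[0,1]$. Let $\varepsilon_{il}$, for $1\le l\le n$, be random signs, and let all these variables be independent. Put
$$\gamma_i=\frac1n\sum_{l=1}^n\varepsilon_{il},\qquad u_j=\gamma_it_j\quad(j\in I_i),$$
with $u_j=0$ for all other $j$. For the first index $i$ at which $|\gamma_i|$ is greatest, write $I=I_i$ and $\gamma=\gamma_i$. Set $\lambda_j=(2t_j-1)/n$ for $j\in I$ and $\lambda_j=0$ otherwise. Then
$$\xi_n=(\varphi_\lambda,0,u),\qquad \eta_n=(0,a_{u^2},0)$$
is a pair of variations with $\|\eta_n\|=1$.

The probability that $|\gamma|<1$ is at most $(1-2^{-n})^{n2^n}\le e^{-n}$. Since $I$ and $\gamma$ depend only on the signs,
$$2\,\mathbf E\,B(\xi_n,\eta_n)=\mathbf E\sum_j\lambda_ju_j^2=\mathbf E\gamma^2\int_0^1(2t-1)t^2\,dt\ \longrightarrow\ \frac16 . \tag{2.2}$$

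We must show that $\xi_n$ is evanescent. Let $\psi$ be of class $C''$ on the ball of radius 2, with $\|\psi''\|\le c$. First hold the $t_j$ fixed. The vector $u$ is then a sum of $n$ independent symmetric vectors of norm at most $1/n$, one for each $l$. If Taylor's formula is applied as each of them is added, the linear terms have mean zero, and so[6]
$$|\mathbf E\,\psi(0,0,u)-\psi(0)|\le c/(2n). \tag{2.3}$$

Next hold the signs fixed, and put $z=(\theta\varphi_\lambda,0,u)$ for $0\le\theta\le1$. For $j\in I$ let
$$z_j=\partial z/\partial t_j=(2\theta r_j/n,\ 0,\ \gamma e_j),$$
where $e_j$ is the $j$th unit vector of $c_0$. The identity $\int_0^1(2t-1)h\,dt=\int_0^1t(1-t)h'\,dt$ gives
$$\begin{aligned}\frac d{d\theta}\mathbf E\,\psi(z)&=\frac1n\sum_{j\in I}\mathbf E\,(2t_j-1)\,\psi'(z)(r_j,0,0)\\&=\frac1n\sum_{j\in I}\mathbf E\,t_j(1-t_j)\,\mu_j(r_j),\end{aligned} \tag{2.4}$$
where $\mu_j(\varphi)=\psi''(z)\big((\varphi,0,0),z_j\big)$.

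For each value of $z$ the $\mu_j$ are measures on $K$. Every sum $\sum\pm z_j$ has norm at most 2, so every sum $\sum\pm\mu_j$ has norm at most $2c$. Write $\mu_j=h_j\mu$ with a common positive measure $\mu$. By the inequalities of Schwarz and Khintchine,
$$\sum_{j\in I}|\mu_j(r_j)|\le\sqrt n\int\Big(\sum h_j^2\Big)^{1/2}d\mu\le2\sqrt n\,\max_\pm\Big\|\sum\pm\mu_j\Big\|\le4c\sqrt n .$$
The expression (2.4) is therefore at most $c/\sqrt n$ in absolute value. Integrating in $\theta$, averaging over the signs, and using (2.3), we find
$$|\mathbf E\,\psi(\xi_n)-\psi(0)|\le c/\sqrt n+c/(2n). \tag{2.5}$$
Thus $\xi_n$ is evanescent, and by (2.2) condition III fails.

We now pass to the spaces named in the theorem. The space $C(K)\times c_0$ is isomorphic to the space of continuous functions on a compact subset of $[0,1]$, namely a Cantor set together with a disjoint convergent sequence and its limit. By linear interpolation it is isomorphic to a complemented subspace of $C[0,1]$. Also $\ell_1$ is isomorphic to a complemented subspace of $L^1[0,1]$. Composing the jet with a projection carries it to $C[0,1]\times L^1[0,1]$, with (2.2) and the evanescence of $\xi_n$ preserved, after a fixed rescaling of the variations if necessary.

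For the reflexive example, replace $\mathbb N$ in (2.1) by the finite set $\bigcup I_i$ used at the $n$th stage. This gives jets on finite-dimensional spaces $X_n$, with values in spaces $Y_n$. Their coefficients are uniformly bounded and their linear parts are uniformly open. Their direct sum is a regular jet on $(\sum X_n)_{\ell_2}$, with $Y=(\sum Y_n)_{\ell_2}$, and (2.2) and (2.5) still hold.

Both spaces are separable. In either of them choose functionals $k_i$ of norm one which separate points, and add to $B$ the form $B_1(x)=\sum2^{-i}k_i(x)^2$. The new form is positive on every non-zero vector of $M$. Evanescence gives $\mathbf E\,B_1(\xi_n)\to0$, hence $\mathbf E\,B_1(\xi_n,\eta_n)\to0$ by Schwarz's inequality. The limit (2.2) is therefore unchanged.

Finally let $q',B'$ be near $q,B$. The theorem of Bartle and Graves provides a continuous right inverse $\sigma$ of $A$ with $\|\sigma(y)\|\le\text{const}\,\|y\|$. Put $\eta_n'=\eta_n+\sigma(q(\xi_n)-q'(\xi_n))$. Then $(\xi_n,\eta_n')$ is a pair of variations for the new jet, and $B'(\xi_n,\eta_n')$ is uniformly near $B(\xi_n,\eta_n)$. Condition III fails again, and Theorem 2.1 completes the proof.

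For every problem with the jet of Theorem 2.2, the origin is a strict minimum along each arc of class $C'$ which satisfies $g=0$ and leaves the origin with a non-zero tangent. The failure of the minimum cannot be seen on any one such arc.

**3. Cases in which there is no further condition.** By a *second multiplier* for $A$ and $B$ we mean a bilinear form $\Lambda$ on $X\times Y$ such that
$$B(x)+\Lambda(x,Ax)\ge0\qquad\text{for all }x\in X. \tag{3.1}$$
This is a form of the familiar device of letting the multiplier depend on the point.

LEMMA 3.1. *If a second multiplier exists, then for every $g$ of class $C''$ with first variation $A$ there is a function $F=B+O(\|x\|^3)$, as smooth as $g$, which is non-negative wherever $g=0$. If $g$ is a polynomial, so is $F$.*

It suffices to take $F(x)=B(x)+\Lambda(x,Ax-g(x))$.

Recall that a Banach space is *injective* if bounded operators into it can always be extended from subspaces. A space $X$ is an $\mathcal L_1$-space if and only if $X^*$ is injective, and also if and only if $X^*$ is an $\mathcal L_\infty$-space.[7] Every $L^1(\mu)$ is an $\mathcal L_1$-space.

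THEOREM 3.1. *A regular jet satisfying* I *and* II *belongs to a polynomial problem having a minimum, under each of the following hypotheses:*

(a) *$M$ has a closed complement in $X$.*

(b) *$X$ is of type 2, or is isomorphic to a space $C(K)$.*

(c) *$X$ is an $\mathcal L_1$-space.*

In each case we take $g=A+q$. Under (a) let $\Pi$ be a bounded projection onto $M$. Then
$$B(x)=B(\Pi x)+B(x+\Pi x,\ x-\Pi x).$$
The first term is non-negative, and $x-\Pi x$ is a bounded linear function of $Ax$. Hence a second multiplier exists, and Lemma 3.1 applies.

Under (b) every bounded operator from $X$ to $X^*$ factors through a Hilbert space. For type 2 this follows from Kwapień's theorem, since $X^*$ has cotype 2, and for $C(K)$ it is Grothendieck's theorem.[8] Thus $B(x)=\langle J_1x,J_2x\rangle$ with Hilbert-valued operators $J_1,J_2$. Putting $J=(J_1,J_2)$, we have $B(x)=\beta(Jx)$ for a quadratic form $\beta$ on a Hilbert space. Let $\Pi$ be the orthogonal projection onto the closure of $JM$, on which $\beta\ge0$. Then
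$$B(x)=\beta(\Pi Jx)+\beta(Jx+\Pi Jx,\ Jx-\Pi Jx).$$
The operator $J-\Pi J$ vanishes on $M$ and so factors through $A$. Again there is a second multiplier.

Under (c) we straighten the side condition in the bidual. The space $\mathcal B$ of bilinear forms on $X\times X$, that is, of operators from $X$ to $X^*$, is injective. For $X^*$ is complemented in some $\ell_\infty(S)$, and so $\mathcal B$ is complemented in the injective space $\ell_\infty(S,X^*)$.

Since $A^*$ is an isomorphic embedding, the operator $A^*y^*\mapsto y^*\circ q$ extends from $A^*Y^*$ to an operator $X^*\to\mathcal B$. This extension defines a quadratic map $\tilde q:X\to X^{**}$ with $A^{**}\tilde q=q$. Extend $B$ to the bidual by
$$\bar B(z,z')=z\big(x\mapsto z'(B(x,\cdot))\big),$$
and put
$$F(x)=\bar B\big(x+\tilde q(x),\ x+\tilde q(x)\big).$$
This is a polynomial of the form $B+O(\|x\|^3)$. If $g(x)=0$, the point $z=x+\tilde q(x)$ lies in $\ker A^{**}=M^{\perp\perp}$. It remains to show that $\bar B(z,z)\ge0$ for such $z$.

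Here we use the averaging argument of Davie and Gamelin.[9] By Goldstine's density theorem, $z$ is the weak* limit of a net in $M$ bounded by $\|z\|$. Given $\epsilon>0$ and $k$, choose $m_1,\dots,m_k$ successively from this net so that
$$|\bar B(m_i,z)-\bar B(z,z)|<\epsilon,\qquad |B(m_i,m_j)-\bar B(m_i,z)|<\epsilon\quad(i<j).$$
By the symmetry of $B$ and condition II,
$$0\le B\Big(\frac1k\sum m_i\Big)\le\Big(1-\frac1k\Big)\big(\bar B(z,z)+2\epsilon\big)+\frac{\|B\|\,\|z\|^2}{k}.$$
Letting $k\to\infty$ and $\epsilon\to0$ finishes the proof.

In particular I and II are exhaustive in $C[0,1]$ and in $L^1[0,1]$, although by Theorem 2.2 they are not so in the product.

**4. Problems of higher class.** For a problem of class $C'''$ let $P=F'''(0)/6$, and write $P(\xi)$ for $P(\xi,\xi,\xi)$. The form $P$ is not part of the jet. Nevertheless, the fact that it is bounded on the whole space restricts the jet.

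LEMMA 4.1. *Let a problem of class $C'''$ have a minimum, and suppose either that it is of class $C^4$ or that $B$ vanishes on $M$. Then for each $R$ there is a constant $c$ such that*
$$|P(\xi)+2B(\xi,\eta)|\le c\,B(\xi)^{1/2} \tag{4.1}$$
*for all pairs of variations with $\|\eta\|\le R$.*

Substitution of Taylor's formula in (1.2) gives
$$s^2B(\xi)+s^3\big[P(\xi)+2B(\xi,\eta)\big]\ge-o(|s|^3).$$
If $B(\xi)=0$ the bracket must vanish, since $s$ may have either sign. In the class $C^4$ there are constants $c_1,s_0$ such that the bracket is at most $B(\xi)/s+c_1s$ in absolute value for $0<s\le s_0$. When $B(\xi)>0$, the choice $s=s_0\big(B(\xi)/(1+\|B\|)\big)^{1/2}$ yields (4.1).

LEMMA 4.2. *Let $A:X\to Y$ be onto, let $B\ge0$ on its kernel $M$, and let $T:V\to Y$ be a bounded operator. Suppose that the jet of*
$$f(x,v,t)=B(x),\qquad g(x,v,t)=Ax-t\,Tv \tag{4.2}$$
*on $X\times V\times\mathbb R$ is minimizing in the class $C^4$, or else that it is minimizing in the class $C'''$ and $B$ vanishes on $M$. Then there are a bilinear form $\Gamma$ on $X\times V$ and a constant $c$ such that*
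$$|B(m,x)-\Gamma(m,v)|\le c\,B(m)^{1/2}\max(\|x\|,\|v\|) \tag{4.3}$$
*whenever $m\in M$ and $Ax=Tv$.*

By homogeneity we may take $m,x,v$ in the unit balls. For any three signs $\varepsilon_i$ the vectors
$$\xi=(\varepsilon_1m,\varepsilon_2v,\varepsilon_3),\qquad \eta=(\varepsilon_2\varepsilon_3x,0,0)$$
form a pair of variations. Lemma 4.1 gives
$$|P(\xi)+2\varepsilon_1\varepsilon_2\varepsilon_3B(m,x)|\le c\,B(m)^{1/2}.$$
Multiply the expression within the bars by $\varepsilon_1\varepsilon_2\varepsilon_3$ and average over the signs. The result is (4.3), with
$$\Gamma(x',v)=-3P\big((x',0,0),(0,v,0),(0,0,1)\big),\qquad x'\in X.$$

The first consequence is that Lemma 3.1 has a converse in every Banach space, once additional free variables are admitted.

THEOREM 4.1. *Let $A:X\to Y$ be onto and let $B\ge0$ on its kernel. The following statements are equivalent.*

(i) *There is a second multiplier for $A$ and $B$.*

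(ii) *For every Banach space $W$ and every quadratic $q:X\times W\to Y$, the jet of $f=B(x)$, $g=Ax+q(x,w)$ belongs to a polynomial problem having a minimum.*

(iii) *The jet of $f=B(x)$, $g=Ax-ty$ on $X\times Y\times\mathbb R$ is minimizing in the class $C^4$.*

Lemma 3.1 shows that (i) implies (ii), and (iii) follows from (ii). Assume (iii), apply Lemma 4.2 with $T$ the identity, and put
$$\Delta(x',x)=B(x',x)-\Gamma(x',Ax).$$
Let $H$ be the Hilbert space obtained from the semi-inner product $B$ on $M$, with canonical map $j:M\to H$. By (4.3) and the theorem of Riesz there is a bounded operator $J:X\to H$ such that $\Delta(m,x)=\langle jm,Jx\rangle$ for $m\in M$. Taking $x\in M$ shows that $J$ extends $j$.

The form $\Delta(x',x)-\langle Jx',Jx\rangle$ therefore vanishes for $x'\in M$. It can consequently be written as $\Gamma'(x,Ax')$ with a bilinear form $\Gamma'$ on $X\times Y$. Putting $x'=x$, we obtain
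$$B(x)-\Gamma(x,Ax)-\Gamma'(x,Ax)=\|Jx\|^2\ge0,$$
which is (i).

THEOREM 4.2. *Let $L^p(\mu)$ be infinite-dimensional, $1\le p\le\infty$, and let $3\le k\le\infty$. Conditions* I *and* II *are exhaustive in $L^p(\mu)$ for the class $C^k$ if and only if $p=1$ or $p\ge2$.*

The positive cases are contained in Theorem 3.1, since $L^p$ is of type 2 for $2\le p<\infty$ and $L^\infty$ is a space $C(K)$. Suppose then that $1<p<2$, and let $p'$ be the conjugate exponent.

For $n=2,4,8,\dots$ let $U$ be a symmetric orthogonal matrix of order $n$ with entries $\pm n^{-1/2}$, and define $w=w_n>0$ by $w^2=n^{1/2-1/p}$. Interpolation between the norms of $U$ from $\ell_1^n$ to $\ell_\infty^n$ and on $\ell_2^n$ gives $\|Ua\|_{p'}\le w^2\|a\|_p$. Let $X_n=\ell_p^n\times\ell_2^n$, with the norm $\|a\|_p+\|h\|_2$, and put
$$A_n(a,h)=a+wh,\qquad B_n(a,h)=w^{-2}\langle Ua,a\rangle-\langle Uh,h\rangle .$$
Thus $|B_n(x)|\le\|x\|^2$. Let $Y_n$ be $\mathbb R^n$ with the quotient norm induced by $A_n$. The kernel of $A_n$ consists of the vectors $(-wz,z)$, and
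$$B_n\big((-wz,z),x\big)=-w^{-1}\langle Uz,A_nx\rangle . \tag{4.4}$$
In particular $B_n$ vanishes on this kernel.

Let $X$ and $Y$ be the $\ell_p$-sums of the $X_n$ and the $Y_n$. Then $A=\bigoplus A_n$ is onto. The form $B=\sum B_n$ is bounded because $p<2$, and it vanishes on $\ker A$.

The dual norm of $Y_n$ is $\max(\|\lambda\|_{p'},\,w\|\lambda\|_2)$. By a theorem of Rosenthal,[10] for $p'>2$ and $0<w\le1$ the space $\mathbb R^n$ with this norm is isomorphic to a complemented subspace of a finite-dimensional $\ell_{p'}$, with constants depending only on $p'$. The case $w=1$ is $\ell_2^n$. By duality the $X_n$ and $Y_n$ embed in finite-dimensional spaces $\ell_p$ with uniformly bounded distortions and projections. Hence $X\times Y\times\mathbb R$ is isomorphic to a complemented subspace of $\ell_p$, and so of $L^p(\mu)$.

If I and II were exhaustive in $L^p(\mu)$, the jet (4.2) with $T$ the identity would be minimizing in the class $C'''$. Lemma 4.2 and (4.4) would then give a bounded form $\Gamma$ on $X\times Y$ which satisfies, on each $X_n\times Y_n$,
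$$\Gamma\big((-wz,z),y\big)=-w^{-1}\langle Uz,y\rangle .$$
Put $z=e_j$, $y=Ue_j$, and sum over $j$. Using the symmetry of $U$ in the last sum, we get
$$-\frac nw=-w\sum_j\Gamma\big((e_j,0),Ue_j\big)+\sum_j\Gamma\big((0,Ue_j),e_j\big).$$
The vectors $(e_j,0)$ and $(0,Ue_j)$ have norm one, while in $Y_n$ we have $\|Ue_j\|\le1/w$ and $\|e_j\|\le1$. It follows that $1/w_n\le2\|\Gamma\|$ for every $n$. This is impossible, since $w_n\to0$.

THEOREM 4.3. *Let $V$ be a separable Banach space containing a complemented copy of $\ell_1$, and let $3\le k\le\infty$. Conditions* I *and* II *are exhaustive in $V$ for the class $C^k$ if and only if $V$ is an $\mathcal L_1$-space.*

One direction is Theorem 3.1(c). For the other, suppose the conditions exhaustive. We first show that every bounded operator $S_0$ from a closed subspace $N$ of $\ell_1$ into $V^*$ extends to $\ell_1$.

Let $Q:\ell_1\to V$ be onto. By the Hahn–Banach theorem, $Q^*S_0:N\to\ell_\infty$ extends to an operator $S:\ell_1\to\ell_\infty$. With $X=\ell_1\times\ell_1$ and $Y=(\ell_1/N)\times V$ put
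$$A(b,a)=(b+N,\ Qa),\qquad B(b,a)=2\langle Sb,a\rangle,\qquad Tv=(0,v).$$
The form $B$ vanishes on $\ker A=N\times\ker Q$. Since $X\times V\times\mathbb R$ is isomorphic to $V$, Lemma 4.2 applies. Taking $m=(b,0)$ with $b\in N$, and $x=(0,a)$, it gives
$$\Gamma\big((b,0),Qa\big)=\langle S_0b,Qa\rangle .$$
Thus $b\mapsto\Gamma((b,0),\cdot)$ is the desired extension.

Now let $Z_0$ be a closed subspace of any separable Banach space $Z$, and let $\pi:\ell_1\to Z$ be onto. An operator $Z_0\to V^*$, composed with $\pi$, extends from $\pi^{-1}(Z_0)$ to $\ell_1$. The extension vanishes on $\ker\pi$ and so defines an extension to $Z$. This says that $V^*$ is separably injective. Every separably injective space is an $\mathcal L_\infty$-space,[11] and hence $V$ is an $\mathcal L_1$-space.

These theorems decide the question, for the classes $C^k$ with $k\ge3$, in the Sobolev spaces $W^{1,p}((0,1)^d)$ with $1\le p<\infty$. For $d=1$ the space is isomorphic to $L^p$, and the conditions are exhaustive exactly when $p=1$ or $p\ge2$. For $d\ge2$ they are exhaustive exactly when $p\ge2$. Indeed, the space is of type 2 when $p\ge2$, it always contains $W^{1,p}(0,1)$ as a complemented subspace, and for $p=1$ it is not an $\mathcal L_1$-space.[12]

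Two questions are left open. We have not shown that Theorems 4.2 and 4.3 hold for $k=2$, and we do not assert that I, II and III together are exhaustive for the class $C''$.

**5. Sufficient conditions.** The corresponding question for sufficiency has the same answer in every space. The result may well be known, but it follows quickly from Lemma 4.1.

THEOREM 5.1. *Let a regular jet satisfy* I. *Every problem of class $C''$ with this jet has a minimum if and only if $B(\xi)\ge c\|\xi\|^2$ on $M$ for some $c>0$.*

That the inequality suffices is classical.[3] A small solution of $g(x)=0$ lies within $O(\|x\|^2)$ of $M$, so that $F(x)\ge(c-o(1))\|x\|^2$.

Conversely, take $g=A+q$, and apply Lemma 4.1 both to $F=B$ and to $F=B+P$, where $P$ is an arbitrary cubic form. Each unit vector $\xi\in M$ belongs to a pair of variations with $\eta$ in a fixed ball. Subtraction therefore gives $|P(\xi)|\le c_PB(\xi)^{1/2}$ for all such $\xi$, and in particular $B(\xi)>0$. By the principle of uniform boundedness, the functionals $P\mapsto P(\xi)/B(\xi)^{1/2}$ on the Banach space of cubic forms have bounded norms. Taking for $P$ the cube of a functional which norms $\xi$, we conclude that $B$ has a positive lower bound on the unit sphere of $M$.

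---

[1] L. Lusternik, Mat. Sbornik, vol. 41 (1934), pp. 390–401; L. M. Graves, *Some mapping theorems*, Duke Math. J., vol. 17 (1950), pp. 111–114. For the distance estimate see A. D. Ioffe, *Metric regularity. Theory and applications: a survey*, arXiv:1505.07920.

[2] H. H. Goldstine, *Minimum problems in the functional calculus*, Bull. Amer. Math. Soc., vol. 46 (1940), pp. 142–149.

[3] H. Maurer and J. Zowe, *First and second-order necessary and sufficient optimality conditions for infinite-dimensional programming problems*, Math. Programming, vol. 16 (1979), pp. 98–110. For later developments see C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, arXiv:1707.07579.

[4] F. J. Gould and J. W. Tolle, *A necessary and sufficient qualification for constrained optimization*, SIAM J. Appl. Math., vol. 20 (1971), pp. 164–172.

[5] N. J. Kalton, S. V. Konyagin and L. Veselý, *Delta-semidefinite and delta-convex quadratic forms in Banach spaces*, Positivity, vol. 12 (2008), pp. 221–240. Factorization through Hilbert space, used here in Theorem 3.1(b), is their criterion.

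[6] The use of many small steps to control a smooth function goes back to J. Kurzweil, *On approximation in real Banach spaces*, Studia Math., vol. 14 (1954), pp. 214–231. For $c_0$ see J. Wells, Bull. Amer. Math. Soc., vol. 75 (1969), pp. 117–118, and P. Hájek, *Smooth functions on $c_0$*, Israel J. Math., vol. 104 (1998), pp. 17–27.

[7] J. Lindenstrauss and H. P. Rosenthal, *The $\mathcal L_p$ spaces*, Israel J. Math., vol. 7 (1969), pp. 325–349.

[8] See G. Pisier, *Factorization of Linear Operators and Geometry of Banach Spaces*, CBMS Regional Conference Series, no. 60, 1986, Chapters 3 and 5.

[9] A. M. Davie and T. W. Gamelin, *A theorem on polynomial-star approximation*, Proc. Amer. Math. Soc., vol. 106 (1989), pp. 351–356. The extension $\bar B$ is that of Arens. On the extension of polynomials, and its failure, which underlies §4, see R. Aron and P. Berner, Bull. Soc. Math. France, vol. 106 (1978), pp. 3–24.

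[10] H. P. Rosenthal, *On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables*, Israel J. Math., vol. 8 (1970), pp. 273–303. The subspace is spanned by independent symmetric three-valued variables. The use of the matrices $U$ and of a trace to exclude bounded projections goes back to A. Sobczyk, Duke Math. J., vol. 8 (1941), pp. 78–106.

[11] A. Avilés, F. Cabello Sánchez, J. M. F. Castillo, M. González and Y. Moreno, *Separably Injective Banach Spaces*, Lecture Notes in Math., vol. 2132, 2016, Chapter 2.

[12] It does not even have local unconditional structure: A. Pełczyński and M. Wojciechowski, *Sobolev spaces in several variables in $L^1$-type norms are not isomorphic to Banach lattices*, Ark. Mat., vol. 40 (2002), pp. 363–382.
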